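# One Sensor Suffices: Identifiability of Nonlinear ICA without Invertible Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theorems for nonlinear independent component analysis (ICA) assume that the mixing is injective, or impose a substitute for injectivity. We remove this assumption for sources that are independent stationary diffusions with entire (for instance, polynomial) potentials, sampled at a fixed rate. The sensor is an arbitrary unknown real-analytic channel. It may be noisy and scalar, and it may emit only one bit per sample. We prove that the law of the observations determines the number of sources, their dynamics and the channel, up to order, signs and shifts, under two conditions: the sensor depends on every source, and no two sources are Ornstein–Uhlenbeck processes with the same rate. Neither condition can be dropped. No genericity is assumed, so linear mixtures and identically distributed sources are covered. The proof turns the spectral data of the conditional expectation operator into a wave equation that links any two explanations of the observations, and then shows that this equation is rigid.

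## 1 Introduction

This paper concerns the noisy nonlinear ICA model

$$
dS^i_t=-V_i'(S^i_t)\,dt+\sqrt2\,dB^i_t\quad(i=1,\dots,n),\qquad X_k\sim K(S_k,\cdot)\quad(k\in\mathbb Z). \tag{1}
$$

The sources $S^1,\dots,S^n$ are independent and stationary. The *sensor* $K$ is a Markov kernel, and the observations $X_k$ are conditionally independent given the sources. The number $n$, the potentials $V_i$ and the sensor are all unknown. As an illustration, take a neuron whose probability of firing in each time bin depends on several independent internal variables. The recording is one sequence of bits. We would like to know how many variables there are, how each evolves, and how the neuron combines them.

The basic object is the conditional expectation operator $a\mapsto\mathbb E[a(S_1)\mid S_0=\cdot\,]$. When $X_k=f(S_k)$ with $f$ injective, this operator is observed up to a change of variables, and its eigenfunctions can be used to separate the sources [21, 22]. Without injectivity, $X$ is generally not Markov, there is no demixing function, and the change-of-variables formula behind most identifiability proofs is unavailable. ***How many sensors, and of what kind, are needed to determine the sources?***

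For entire potentials and analytic sensors, one sensor of any kind is enough. There are three cases.

1. A source is ***ignored*** by the sensor. Nothing can be learned about it.
2. Two sources are ***Gaussian twins***, that is, Ornstein–Uhlenbeck processes with the same rate. They can be rotated into each other.
3. In every other case the model is ***identifiable***.

**Overview of contributions.**

- We prove identifiability of (1) with no injectivity, rank or noise-structure condition on $K$ (Theorem 1). The competing explanation may have any dimension, and its coordinates may interact.
- We characterize the source families that are identifiable from every sensor that ignores no source. They are exactly those without Gaussian twins (Corollary 1).
- We show that the observations determine directional derivatives of the hidden Schrödinger potential (Theorem 2). For independent sources, this information reaches every latent direction (Theorem 3). These two steps remove the need for genericity.

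**Related work.** Nonlinear ICA is not identifiable from independent samples [15]. Temporal dependence restores identifiability for invertible mixing [14, 19, 22]. Independent diffusions were used as the source model by Singer and Coifman [21], and combined with noisy measurements in [24]. The closest identifiability theorems are due to Hälvä et al. They allow additive noise of unknown law [8], and show that Gaussian sources are identifiable exactly when their covariance kernels differ [9]. Both results require injective mixing, with at least as many sensors as sources.

Work on more general observation models replaces injectivity by a related condition. Chen et al. [4] assume that the latent state is a function of a window of observations. Hu and Shum [11] assume that integral operators linking the state to a few observations are injective. Neither condition can hold for continuous sources and a finite observation alphabet. To our knowledge, Theorem 1 is the first identifiability result for nonparametric mixing in that setting. In exchange, our sources are diffusions and our sensors are analytic, whereas [8, 14, 19] allow non-Markov sources and finitely differentiable mixing. Appendix B credits the tools we use.

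**Structure of the paper.** Section 2 fixes the model and Section 3 states the main result. Sections 4 and 5 present the two halves of the argument. Section 6 gives examples and limitations. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Background

**Functions.** We write $\Gamma(g,h)=\nabla g\cdot\nabla h$. *Analytic* means real-analytic. A real function on $\mathbb R^n$ is *entire* if it extends holomorphically to $\mathbb C^n$. A nonzero analytic function on a connected open set is nonzero almost everywhere.

**Diffusions.** A *potential* is a smooth $V:\mathbb R^n\to\mathbb R$ with $\int e^{-V}=1$. We use the following standard facts [2, Section 3.2; 7, Chapter 11]. The operator $L=\Delta-\nabla V\cdot\nabla$ is essentially self-adjoint on $C_c^\infty\subset L_2(e^{-V})$, and its null space consists of the constants. The diffusion $dS=-\nabla V(S)\,dt+\sqrt2\,dB$ started from $e^{-V}$ does not explode, is stationary, and has conditional expectation operators $e^{tL}$.

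**Schrödinger form.** Multiplication by $\psi=e^{-V/2}$ carries $-L$ to the nonnegative self-adjoint operator

$$
H=-\Delta+W\ \text{ on }L_2(\mathbb R^n),\qquad W=\tfrac14|\nabla V|^2-\tfrac12\Delta V,\qquad H\psi=0 .
$$

The one-step conditional expectation operator becomes $\mathcal T=e^{-H}$. It is injective, and its spectral measure is carried by $(0,1]$.

### 2.2 Models and Identifiability

Fix an observation space $\mathcal X$. Fix also a class $\mathcal F$ of bounded measurable real functions on $\mathcal X$ that contains $1$ and determines probability measures.

**Assumption 1.** The potential $V$ is entire.

**Assumption 2.** For each $\varphi\in\mathcal F$, the function $K\varphi(x)=\int\varphi(z)K(x,dz)$ is analytic on $\mathbb R^n$.

Assumption 1 covers all confining polynomials. Taking $\mathcal F$ to be the sines and cosines, Assumption 2 covers $X=f(S)+\varepsilon$ for any analytic $f$ and any independent noise, including none. Taking indicators, it covers Bernoulli, categorical and Poisson observations with analytic parameters.

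A *model* is a pair $(V,K)$ satisfying both assumptions. It generates a stationary diffusion $S$ and observations $X_k\sim K(S_k,\cdot)$. It is *separable* if $V(x)=\sum_iV_i(x_i)$, as in (1). The constant volatility is a normalization: a monotone change of variable brings a scalar diffusion to this form, and can be absorbed into $K$. Our assumptions refer to these normalized coordinates.

Source $i$ is *ignored* if $K(x,\cdot)$ does not depend on $x_i$. It is *Gaussian* if $V_i(s)=a_i(s-m_i)^2+\mathrm{const}$. Two Gaussian sources are *twins* if $a_i=a_j$.

**Definition 1.** A *relabelling* of $(V,K)$ is a model $(V\circ\tau,K(\tau\,\cdot,\cdot))$, where $\tau$ is a signed permutation of coordinates followed by a shift. A separable model with $n$ sources is *identifiable* if every separable model with at most $n$ sources and the same law of $X$ is a relabelling of it.

Some bound on the number of sources is needed here, since ignored sources can always be added. Theorem 1 also describes the larger models.

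**Lemma 1.**

(i) Two potentials on $\mathbb R^n$ whose functions $W$ differ by a constant are equal.

(ii) A source is Gaussian if and only if $W_i$ is a polynomial of degree at most two. In that case $W_i(s)=a_i^2(s-m_i)^2-a_i$.

(iii) Only finitely many maps $\tau$ as in Definition 1 preserve $V$. If $V$ is separable without Gaussian twins, every Euclidean motion $\tau$ with $V\circ\tau$ separable is of that form.

## 3 Identifiability from an Arbitrary Sensor

**Theorem 1.** Let $(V,K)$ be a separable model with $n$ sources, none ignored and no two of them Gaussian twins. Let $(\tilde V,\tilde K)$ be any model, of any dimension $\tilde n$ and not necessarily separable, with the same law of observations. Then there is an affine map $\pi(y)=Ry+b$ from $\mathbb R^{\tilde n}$ to $\mathbb R^n$ such that, for all $y$,

$$
RR^{\mathsf T}=I_n,\qquad \tilde K(y,\cdot)=K(\pi y,\cdot),\qquad R\,\nabla\tilde V(y)=\nabla V(\pi y). \tag{2}
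$$

In particular $\tilde n\ge n$, and $(\pi(\tilde S),\tilde X)$ has the law of $(S,X)$. If $\tilde V$ is separable, each row of $R$ is either a signed coordinate vector or is supported on mutual Gaussian twins of $\tilde V$.

So every explanation of the data contains the true sources, and its sensor sees nothing else.

**Corollary 1.**

(i) A separable model without Gaussian twins is identifiable if and only if no source is ignored.

(ii) A separable model with Gaussian twins is not identifiable, unless $K$ is invariant under all rotations of their plane about their mean.

Consequently, a family of sources is identifiable from every sensor that ignores none of them if and only if it contains no Gaussian twins.

A single bit cannot reveal the value of $S_k$. What is identified is the joint law of sources and observations. This determines the posterior of the source paths, and hence the Bayes-optimal separator, up to relabelling.

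## 4 What the Observed Law Determines

Fix two models with the same law of observations, and mark the objects of the second with tildes. Separability is not used in this section.

### 4.1 Removing the noise and the sampling

Correlations at distinct integer times are moments of the spectral measure of $\mathcal T$. They therefore determine correlations at all real lags, including the noise-free correlations at lag zero.

**Proposition 1.** There is a bounded operator $U:L_2(\mathbb R^n)\to L_2(\mathbb R^{\tilde n})$ with

$$
U\psi=\tilde\psi,\qquad Ue^{-tH}=e^{-t\tilde H}U\quad(t\ge0),\qquad U\,(K\varphi)=(\tilde K\varphi)\,U\quad(\varphi\in\mathcal F).
$$

Here functions act by multiplication. Let $\mathbf u(x,y)$ be the Schwartz kernel of $U$, so that $\langle\mathbf u,a\otimes b\rangle=\langle b,Ua\rangle$ for test functions $a,b$. Differentiating at $t=0$ gives $\langle b,UHa\rangle=\langle\tilde Hb,Ua\rangle$, that is,

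$$
\big(\Delta_x-\Delta_y-W(x)+\tilde W(y)\big)\,\mathbf u=0 . \tag{3}
$$

### 4.2 Matched functions

**Definition 2.** Smooth real functions $g$ and $\tilde g$ on open sets $\Omega$ and $\tilde\Omega$ are *matched* if $(g(x)-\tilde g(y))\,\mathbf u=0$ on $\Omega\times\tilde\Omega$. Let $\mathcal B$ be the vector space of analytic pairs that are matched on $\mathbb R^n\times\mathbb R^{\tilde n}$.

A matched pair is one latent feature written in the two models. Being matched is a local property, and $(K\varphi,\tilde K\varphi)\in\mathcal B$ for all $\varphi\in\mathcal F$.

**Proposition 2.**

(i) Applying the same smooth function, defined on a convex open set, to finitely many matched pairs gives a matched pair.

(ii) If $(g,\tilde g)$ and $(h,\tilde h)$ are matched, so is $(\Gamma(g,h),\Gamma(\tilde g,\tilde h))$.

(iii) Let $\Omega'\subset\Omega$ and $\tilde\Omega'\subset\tilde\Omega$ be open subsets of full measure. A smooth pair on $\Omega,\tilde\Omega$ that is matched on $\Omega'\times\tilde\Omega'$ is matched on $\Omega\times\tilde\Omega$. Likewise, if $\mathbf u$ vanishes on the first product, it vanishes on the second.

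(iv) If $(\mathbf g,\tilde{\mathbf g})$ is a sequence of pairs in $\mathcal B$ and $\Theta$ is a bounded Borel function on $\mathbb R^{\mathbb N}$, then $U\Theta(\mathbf g)=\Theta(\tilde{\mathbf g})U$.

Rule (ii) expresses the fact that quadratic covariations are observable. It is not enough by itself. For a sensor that depends only on $x_1+\dots+x_n$, it produces only functions of this sum. The next rule goes further.

**Theorem 2.** If $(g,\tilde g)\in\mathcal B$, then $(\Gamma(W,g),\Gamma(\tilde W,\tilde g))\in\mathcal B$.

The proof follows (3) along straight lines normal to the level sets of a matched pair. The contribution of the Laplacians is rational in the line parameter and bounded at infinity. The contribution of the potentials is entire. Liouville's theorem separates the two.

## 5 Independence Forces Full Rank

**Theorem 3.** Let $V$ be an entire separable potential without Gaussian twins. Let $\mathcal G$ be a vector space of analytic functions on $\mathbb R^n$ that is closed under $\Gamma$ and under $\Gamma(W,\cdot)$. Suppose that for each $i$, some element of $\mathcal G$ depends on $x_i$. Then $\{\nabla g(x):g\in\mathcal G\}=\mathbb R^n$ for almost every $x$.

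Matched functions therefore provide local coordinates for the true latent space. Writing the second model in these coordinates gives the map $\pi$ of Theorem 1. A last use of Assumption 1 shows that $\pi$ is affine.

## 6 Examples and Limitations

**One bit from many identical sources.** Let every $V_i(s)$ equal $s^4-s^2+\mathrm{const}$, and let $\mathbb P(X_k=1\mid S)$ be the logistic function of $S_k^1+\dots+S_k^n$. This model is highly non-generic, since the sources have the same law and the sensor sees one linear combination. The law of the bits still determines $n$, the potentials and the sensor. Neither the linear form nor the logistic link has to be known in advance.

**Singular potentials break the theorem.** On $(0,\infty)$, take $V(s)=s^2/2-(\delta-1)\log s+\mathrm{const}$ with $\delta>2$. Then $Z=S^2$ solves $dZ=2(\delta-Z)\,dt+2\sqrt{2Z}\,dB$. A sum of independent solutions with parameters $\delta_1,\delta_2$ is a solution with parameter $\delta_1+\delta_2$ [20]. The sensor $x_1^2+x_2^2$ thus reveals only $\delta_1+\delta_2$, although both sources are non-Gaussian. Analyticity on the state space therefore cannot replace Assumption 1.

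**What is not proved.** We do not know whether analyticity of $V_i$ on the whole line suffices, or whether smooth sensors suffice. The results concern the population law and give no convergence rate. The extrapolation to lag zero in Proposition 1 is ill-posed, so estimation may be much harder than under invertible mixing.

## Appendix A. Proofs

### A.1 Proofs of Section 2

**Proof of Lemma 1.** (i) If $\tilde W=W-c$, then $H\tilde\psi=c\tilde\psi$ as distributions. By essential self-adjointness, $\tilde\psi$ lies in the domain of $H$. Since $H\psi=0$ and $\langle\psi,\tilde\psi\rangle>0$, we get $c=0$. The null space of $H$ is spanned by $\psi$, so $\tilde\psi=\psi$.

(ii) The formula for a Gaussian source is a direct computation. Conversely, let $W_i$ have degree at most two. The function $\psi_i=e^{-V_i/2}$ is positive and square integrable, and $\psi_i''=W_i\psi_i$. Such a function cannot be concave on a half-line or convex on the line. So $W_i$ is neither nonpositive on a half-line nor a positive constant. It is therefore quadratic with positive leading coefficient, and (i) shows that the source is Gaussian.

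(iii) There are finitely many signed permutations, and no nonzero shift preserves a probability density. This proves the first claim. For the second, let $R$ be the linear part of $\tau$. The matrix $\nabla^2(V\circ\tau)=R^{\mathsf T}(\nabla^2V\circ\tau)R$ is diagonal, so the columns of $R$ are eigenvectors of $\nabla^2V(x)$ for every $x$. Without twins, each function $V_i''(x_i)-V_j''(x_j)$ with $i\ne j$ is analytic and not identically zero. So $\nabla^2V(x)$ has distinct diagonal entries at some $x$, and $R$ is a signed permutation. ∎

### A.2 Proofs of Section 4

**Proof of Proposition 1.** Let $f_j=K\varphi_j$. For integers $t_1,\dots,t_r\ge1$, conditional independence and the Markov property give

$$
\mathbb E\prod_{j=0}^r\varphi_j(X_{t_1+\dots+t_j})=\langle\psi,\,f_0\,\mathcal T^{t_1}f_1\cdots\mathcal T^{t_r}f_r\,\psi\rangle . \tag{4}
$$

As a function of one exponent $t\in[0,\infty)$, the right side equals $\int_{(0,1]}\lambda^t\,d\nu(\lambda)$ for a finite signed measure $\nu$. By the Weierstrass theorem, its values at the integers $t\ge1$ determine $\lambda\,d\nu$, and hence $\nu$. Applying this to one exponent at a time shows that the right side of (4) is the same in both models for all real $t_j\ge0$.

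Let $P$ be a noncommutative polynomial in the bounded self-adjoint operators $K\varphi$ and $\mathcal T^t$. Let $\tilde P$ be the same polynomial in the second model. We have shown that $\langle\psi,P\psi\rangle=\langle\tilde\psi,\tilde P\tilde\psi\rangle$. Applying this to $P^*P$ gives $\|P\psi\|=\|\tilde P\tilde\psi\|$.

Define $U(P\psi)=\tilde P\tilde\psi$, extend by continuity, and set $U=0$ on the orthogonal complement. This complement is invariant under the generators, because they are self-adjoint. The stated relations therefore hold on all of $L_2(\mathbb R^n)$. ∎

**Proof of Proposition 2.** (i) Write $\Theta(p)-\Theta(q)=\sum_j(p_j-q_j)\Theta_j(p,q)$ with smooth $\Theta_j$.

(ii) Let $P$ be the operator in (3), and put $\alpha=g(x)-\tilde g(y)$ and $\beta=h(x)-\tilde h(y)$. Each of $P,\alpha,\beta$ annihilates $\mathbf u$. Hence so does

$$
[[P,\alpha],\beta]=2\Gamma(g,h)(x)-2\Gamma(\tilde g,\tilde h)(y).
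$$

(iii) A pair is matched exactly when $\langle b,U(ga)\rangle=\langle\tilde gb,Ua\rangle$ for all test functions $a$ on $\Omega$ and $b$ on $\tilde\Omega$. Multiply $a$ and $b$ by smooth cutoffs, compactly supported in $\Omega'$ and $\tilde\Omega'$, that increase to $1$ there. Then pass to the limit in $L_2$, using that $U$ is bounded. The same argument applies to the identity $\langle b,Ua\rangle=0$.

(iv) For a bounded matched pair, the identity in the proof of (iii) reads $Ug=\tilde gU$. By (i), the claim holds for bounded smooth functions $\Theta$ of finitely many coordinates. The monotone class theorem gives the general case. ∎

We need some local geometry. For a vector space $\mathcal G$ of analytic functions on $\mathbb R^n$, call $\mathcal H_x=\{\nabla g(x):g\in\mathcal G\}$ the *horizontal* space at $x$, and $\mathcal H_x^\perp$ the *vertical* space. The *regular set* $O$ is the set where $\dim\mathcal H_x$ takes its maximal value $d$. It is open and has full measure, because Gram determinants are analytic.

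If $|\nabla\rho|=1$ on an open set, then $\nabla^2\rho\,\nabla\rho=0$. The local flow of $\nabla\rho$ is therefore $\Phi_t(x)=x+t\nabla\rho(x)$. With $A=\nabla^2\rho(x)$,

$$
\rho\circ\Phi_t=\rho+t,\quad \nabla\rho\circ\Phi_t=\nabla\rho,\quad D\Phi_t=I+tA,\quad \nabla^2\rho(\Phi_tx)=A(I+tA)^{-1}. \tag{5}
$$

**Lemma 2 (common coordinates).** Consider a vector space of pairs $(g,\tilde g)$ of analytic functions on $\mathbb R^n$ and $\mathbb R^{\tilde n}$ that is closed under $\Gamma$. Let $x_0$ and $y_0$ be regular points for its first and second components. Suppose that $g(x_0)=\tilde g(y_0)$ for every pair.

(i) There are $d$ pairs, forming maps $F=(g_1,\dots,g_d)$ and $\tilde F=(\tilde g_1,\dots,\tilde g_d)$ that are submersions at $x_0$ and $y_0$, with the following property. On fixed neighbourhoods of $x_0$ and $y_0$, every pair equals $(\gamma\circ F,\gamma\circ\tilde F)$ for a single analytic $\gamma$.

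(ii) For each unit vector $\xi\in\mathcal H_{x_0}$, there is an analytic $r$ such that $\rho=r\circ F$ and $\tilde\rho=r\circ\tilde F$ have unit gradients near $x_0$ and $y_0$, and $\nabla\rho(x_0)=\xi$.

(iii) If $d=n$, then near $y_0$ the map $\pi=F^{-1}\circ\tilde F$ satisfies $D\pi\,D\pi^{\mathsf T}=I$, and $\tilde g=g\circ\pi$ for every pair.

*Proof.* (i) The Gram matrices of gradients agree at $x_0$ and $y_0$. So the two horizontal dimensions are equal, and we can choose $d$ pairs whose gradients form bases at both points. Choose neighbourhoods that $F$ and $\tilde F$ map submersively, with connected fibres, onto the same ball. By maximality of $d$, every pair has the form $(\gamma\circ F,\tilde\gamma\circ\tilde F)$ there, with $\gamma$ and $\tilde\gamma$ analytic.

Let $C=(\Gamma(g_i,g_j))_{ij}$. The chain rule gives

$$
(\partial_i\gamma)\circ F=\sum_j(C^{-1})_{ij}\,\Gamma(g_j,\gamma\circ F).
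$$

By iteration, each derivative of $\gamma$ at $F(x_0)$ is a rational expression in the values at $x_0$ of iterated $\Gamma$-products of $g,g_1,\dots,g_d$. Its denominator is a power of $\det C$. The same expression, evaluated at $y_0$, gives the corresponding derivative of $\tilde\gamma$. Hence $\gamma=\tilde\gamma$.

(ii) By (i), the two Gram matrices are $c\circ F$ and $c\circ\tilde F$ for one analytic positive definite matrix function $c$. Write $\xi=\sum_j\eta_j\nabla g_j(x_0)$. In the analytic Riemannian metric $c^{-1}$, let $r$ be the signed distance to the hyperplane through $F(x_0)$ with conormal $\eta$. Then $dr=\eta$ at $F(x_0)$, and $\sum c_{ij}\,\partial_ir\,\partial_jr=1$ nearby.

(iii) The identity $\tilde g=g\circ\pi$ follows from (i). Combine it, for the entries of $C$, with $D\tilde F=(DF\circ\pi)\,D\pi$ to get $D\pi\,D\pi^{\mathsf T}=I$. ∎

The next lemma is the core of Theorem 2.

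**Lemma 3.** Let $(\rho,\tilde\rho)$ be analytic and matched on $\Omega\times\tilde\Omega$, with $|\nabla\rho|=|\nabla\tilde\rho|=1$. Then $(\Gamma(W,\rho),\Gamma(\tilde W,\tilde\rho))$ is matched there.

*Proof.* The Hessians of $\rho$ and $\tilde\rho$ have locally constant rank on open sets of full measure. By Proposition 2(iii), it suffices to work near a point $(x_0,y_0)$ of the product of these sets. If $\rho(x_0)\ne\tilde\rho(y_0)$, then $\mathbf u$ vanishes nearby and there is nothing to prove. Otherwise we subtract a constant, so that both values are $0$.

*Step 1: normal coordinates.* Parametrize $\{\rho=0\}$ near $x_0$ by $p(\theta)$, and write $x=\Phi_t(p(\theta))$. If $n=1$, the variable $\theta$ is absent. Put

$$
E=Dp(\theta),\qquad A=\nabla^2\rho(p(\theta)),\qquad m=\det(I+tA).
$$

The symmetric matrix $A$ kills the normal vector and preserves the tangent space. The Euclidean metric is $dt^2+G_t$, where

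$$
G_t=E^{\mathsf T}(I+tA)^2E,\qquad \det G_t=m^2\det G_0,\qquad G_t^{-1}=E^\dagger(I+tA)^{-2}(E^\dagger)^{\mathsf T},
$$

and $E^\dagger=(E^{\mathsf T}E)^{-1}E^{\mathsf T}$. Thus $\Delta=\partial_t^2+(\partial_t\log m)\,\partial_t+\Delta_{G_t}$, and

$$
m^{1/2}\Delta\,m^{-1/2}=\partial_t^2+\Lambda_t,\qquad \Lambda_t=m^{1/2}\Delta_{G_t}m^{-1/2}-\frac{\partial_t^2(m^{1/2})}{m^{1/2}} .
$$

The operator $\Lambda_t$ differentiates only in $\theta$. Its coefficients are polynomials, with smooth $\theta$-dependent coefficients, in the entries of $(I+tA)^{-1}$, their $\theta$-derivatives, and the first and second derivatives of $\log m$. So $m^N\Lambda_t$ is polynomial in $t$ for some $N$. This defines $\Lambda_t$ for complex $t$ wherever $m\ne0$.

*Step 2: behaviour at infinity.* Let $q$ be the rank of $A$, and let $\Pi$ be the orthogonal projection onto its kernel. Since the rank is constant, $\Pi$ is smooth in $\theta$. The matrix $M=A+\Pi$ is invertible. With $\epsilon=1/t$,

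$$
(I+tA)^{-1}=\Pi+\epsilon(\epsilon I+M)^{-1}(I-\Pi),\qquad m=t^q\det\big(M+\epsilon(I-\Pi)\big).
$$

After shrinking the range of $\theta$, there is therefore a $t_0$ with the following property. For complex $t$ with $|t|\ge t_0$, we have $m\neq0$, and the coefficients of $\Lambda_t$ and each of their $\theta$-derivatives are bounded uniformly in $t$. Make the same constructions in the second model, with coordinates $(\tilde t,\tilde\theta)$.

*Step 3: transport.* By (3), the distribution $\mathbf v=(m\tilde m)^{1/2}\mathbf u$ satisfies

$$
\big(\partial_t^2-\partial_{\tilde t}^2+\Lambda_t-\tilde\Lambda_{\tilde t}-W+\tilde W\big)\mathbf v=0 .
$$

Put $\alpha=t-\tilde t$ and $\beta=(t+\tilde t)/2$, so that $\partial_t^2-\partial_{\tilde t}^2=2\partial_\alpha\partial_\beta$. Since $\rho$ and $\tilde\rho$ are matched, $\alpha\mathbf v=0$. Hence $\mathbf v=\delta(\alpha)\otimes w(\beta,\theta,\tilde\theta)$ on a product neighbourhood, for some distribution $w$. Define

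$$
Q_t(\theta,\tilde\theta)=W\big(p+t\nabla\rho(p)\big)-\tilde W\big(\tilde p+t\nabla\tilde\rho(\tilde p)\big).
$$

The equation becomes

$$
2\delta'(\alpha)\otimes\partial_\beta w+\delta(\alpha)\otimes(\Lambda_\beta-\tilde\Lambda_\beta-Q_\beta)w=0 .
$$

The coefficients of $\delta'$ and $\delta$ vanish separately. So $w$ does not depend on $\beta$, and

$$
Q_t\,w=(\Lambda_t-\tilde\Lambda_t)\,w\qquad\text{for all small real }t. \tag{6}
$$

*Step 4: Liouville's theorem.* By Assumption 1, $t\mapsto Q_t$ is an entire function with values in the smooth functions of $(\theta,\tilde\theta)$. After multiplication by $(m\tilde m)^N$, both sides of (6) are entire in $t$, so they agree for all complex $t$. Dividing again shows that (6) holds for $|t|\ge t_0$.

For any test function $\chi$, Step 2 now shows that the entire function $\langle Q_tw,\chi\rangle$ is bounded. It is therefore constant, and $(\partial_tQ_t)w=0$ for all $t$. On $\{\alpha=0\}$ we have $\partial_\beta Q_\beta=\Gamma(W,\rho)(x)-\Gamma(\tilde W,\tilde\rho)(y)$. This difference thus annihilates $\mathbf v$, and hence $\mathbf u$. ∎

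**Proof of Theorem 2.** Let $O$ and $\tilde O$ be the regular sets of the two components of $\mathcal B$. If $d=0$, every $g$ is constant. Then $\tilde g$ is the same constant, by Proposition 2(iv) and $U\psi=\tilde\psi$, and the claim is trivial. So let $d\ge1$.

By Proposition 2(iii), it suffices to prove the claim near each $(x_0,y_0)\in O\times\tilde O$ in the support of $\mathbf u$. All pairs in $\mathcal B$ agree at such a point, and $\mathcal B$ is closed under $\Gamma$, so Lemma 2 applies. Use its part (ii) for each vector of an orthonormal basis of $\mathcal H_{x_0}$. This gives pairs $(\rho_l,\tilde\rho_l)$, $l\le d$, with unit gradients. They are matched near $(x_0,y_0)$ by Proposition 2(i).

The functions $r_l$ form local coordinates near $F(x_0)$. So, locally, $g=\eta(\rho_1,\dots,\rho_d)$ and $\tilde g=\eta(\tilde\rho_1,\dots,\tilde\rho_d)$ with the same $\eta$. Then

$$
\Gamma(W,g)=\sum_l\partial_l\eta(\rho_1,\dots,\rho_d)\,\Gamma(W,\rho_l),
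$$

and the same formula holds with tildes. Lemma 3 and Proposition 2(i) finish the proof. ∎

### A.3 Proofs of Section 5

**Proof of Theorem 3.** Apply Lemma 2 to the pairs $(g,g)$, $g\in\mathcal G$, with $x_0=y_0$. Near each regular point this gives a submersion $F$. Call a function *basic* if it is locally an analytic function of $F$. Elements of $\mathcal G$ are basic on $O$, and $\Gamma$ of two basic functions is basic.

Call an entire function $u$ *projectable* if $\Gamma(u,h)$ is basic for every locally defined basic $h$. By the chain rule, it suffices to check this near each regular point for $d$ basic functions with independent gradients. Projectable functions form a vector space, and this space contains $W$.

*Step 1: a conservation law.* Let $\rho$ be basic with unit gradient and flow $\Phi_t$. We have $\frac{d}{dt}F\circ\Phi_t=\Gamma(\rho,F)\circ\Phi_t$, and $\Gamma(\rho,F)$ is a function of $F$. So for small $t$, the map $\Phi_t$ sends fibres of $F$ into fibres. In particular, with $A=\nabla^2\rho(x)$, the matrix $I+tA$ maps the vertical space at $x$ onto the vertical space at $\Phi_tx$.

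If $u$ is projectable, then $u\circ\Phi_t-u=\int_0^t\Gamma(u,\rho)\circ\Phi_s\,ds$ is constant on fibres. Differentiating along a vertical vector $v$ gives

$$
\nabla u(x+t\xi)\cdot(v+tAv)=\nabla u(x)\cdot v,\qquad \xi=\nabla\rho(x). \tag{7}
$$

*Step 2: projectable functions are closed under $\Gamma$.* Let $u_1,u_2$ be projectable and put $h=\Gamma(u_1,u_2)$. Split $h$ into the inner products of the horizontal parts and of the vertical parts of the two gradients. The horizontal term is $\sum_{ij}\Gamma(u_1,g_i)(C^{-1})_{ij}\Gamma(u_2,g_j)$, which is basic.

Let the columns of $E$ be an orthonormal basis of the vertical space at $x$. By Step 1, the vertical term at $\Phi_tx$ equals

$$
\omega_x(t)=\nabla u_1(x)^{\mathsf T}E\,\big[E^{\mathsf T}(I+tA)^2E\big]^{-1}E^{\mathsf T}\nabla u_2(x).
$$

This function is rational in $t$. It stays bounded as $t\to+\infty$, because $A$ is symmetric and so $(I+tA)^2\succeq I$ for large $t$.

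Let $x,x'$ be nearby points on the same fibre. For small $t$, the basic terms cancel, and

$$
h(x+t\nabla\rho(x))-h(x'+t\nabla\rho(x'))=\omega_x(t)-\omega_{x'}(t).
$$

The left side is entire in $t$. The right side is therefore a polynomial that is bounded at $+\infty$, hence a constant. Differentiating at $t=0$ shows that $\Gamma(h,\rho)$ is constant on fibres, so it is basic. Lemma 2(ii) supplies $d$ such functions $\rho$ with independent gradients. Thus $h$ is projectable.

*Step 3: a large space of additive functions.* Let $\mathcal W$ be the smallest vector space that contains $W$ and is closed under $\Gamma$. By Step 2, its elements are projectable. They are also additive, meaning that $\partial_iu$ depends only on $x_i$. For a Gaussian source $j$, each $\partial_ju$ is a multiple of $x_j-m_j$.

For a non-Gaussian source $i$, we claim that $\mathcal D_i=\{\partial_iu:u\in\mathcal W\}$ is infinite-dimensional. Suppose it has a finite basis $p_1,\dots,p_r$, and let $M(s)=\max_l\max_{|z|\le s}|p_l(z)|$. Closure under $\Gamma$ gives $(p_l^2)'\in\mathcal D_i$. Integrating from $0$, we get $M(s)^2\le c+c\,sM(s)$ for a constant $c$, so $M(s)=O(s)$. By Liouville's theorem, every element of $\mathcal D_i$ is affine. Since $W_i'\in\mathcal D_i$, this contradicts Lemma 1(ii).

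Number the non-Gaussian sources $1,\dots,q$. Let $\mathcal W_0\subset\mathcal W$ consist of the elements that depend on no Gaussian coordinate. It has finite codimension. For $i=1,\dots,q$ in turn, proceed as follows.

- Choose two elements of $\mathcal W_{i-1}$ whose $i$-th partial derivatives are linearly independent. This is possible because $\mathcal W_{i-1}$ has finite codimension in $\mathcal W$.
- Choose a point $x_i^*$ where the Wronskian of these two analytic functions is nonzero.
- Set $\mathcal W_i=\{u\in\mathcal W_{i-1}:\partial_iu(x_i^*)=\partial_i^2u(x_i^*)=0\}$.

Let $J(x)$ be the $2q\times2q$ matrix of the values $\partial_iu(x_i)$ and $\partial_i^2u(x_i)$, $i\le q$, for the $2q$ chosen functions. At $x^*$ it is block triangular with invertible diagonal blocks. By analyticity, $J(x)$ is invertible almost everywhere.

*Step 4: there are no vertical vectors.* For almost every $x\in O$, the matrix $J(x)$ is invertible and no coordinate vanishes identically on $\mathcal H_x$. Fix such an $x$. Choose a unit vector $\xi\in\mathcal H_x$ with all $\xi_i\ne0$, and a basic $\rho$ with unit gradient and $\nabla\rho(x)=\xi$. Let $v$ be vertical. By (7), for each $u\in\mathcal W$,

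$$
\sum_i\partial_iu(x_i+t\xi_i)\,\big(v_i+t(Av)_i\big)\quad\text{is constant in }t. \tag{8}
$$

Differentiate (8) at $t=0$ for the chosen elements of $\mathcal W_0$:

$$
\sum_{i\le q}\big[\partial_i^2u(x_i)\,\xi_iv_i+\partial_iu(x_i)\,(Av)_i\big]=0 .
$$

Invertibility of $J(x)$ gives $v_i=(Av)_i=0$ for $i\le q$. Only the Gaussian terms remain in (8).

Now take $u_0=W$ and $u_{r+1}=\Gamma(W,u_r)$. For a Gaussian source $j$,

$$
\partial_ju_r=2a_j^2(4a_j^2)^r(x_j-m_j).
$$

The $a_j$ are positive and distinct. Inverting a Vandermonde matrix in (8) shows that each product $(x_j-m_j+t\xi_j)(v_j+t(Av)_j)$ is constant in $t$. Its first factor has degree one, so its second factor is zero. Hence $v=0$, and $\mathcal H_x=\mathbb R^n$. ∎

### A.4 Proofs of Section 3

**Proof of Theorem 1.** Let $\mathcal G$ be the space of first components of $\mathcal B$. By Proposition 2 and Theorem 2, it is closed under $\Gamma$ and $\Gamma(W,\cdot)$. It contains every $K\varphi$, and no source is ignored. Theorem 3 therefore gives $d=n$.

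Since $U\ne0$, Proposition 2(iii) provides a point $(x_0,y_0)\in O\times\tilde O$ in the support of $\mathbf u$. Lemma 2(iii) gives an analytic map $\pi$ from a neighbourhood of $y_0$ into $O$, with $\pi(y_0)=x_0$, such that

$$
D\pi\,D\pi^{\mathsf T}=I,\qquad \tilde g=g\circ\pi\quad\text{for all }(g,\tilde g)\in\mathcal B. \tag{9}
$$

*Step 1: $\mathcal G$ separates regular points up to a finite group.* Let $\Sigma$ be the group of Euclidean motions that preserve $V$ and every $g\in\mathcal G$. It is finite by Lemma 1(iii). An element that fixes $x_0$ is the identity, because $F$ is injective near $x_0$.

Suppose $x,x'\in O$ and $g(x)=g(x')$ for all $g\in\mathcal G$. Apply Lemma 2(iii) to the pairs $(g,g)$. It gives a local map $\sigma$ with $\sigma x=x'$, orthogonal Jacobian, and $g\circ\sigma=g$ for all $g\in\mathcal G$. Such a map is the restriction of a Euclidean motion. By analyticity, $g\circ\sigma=g$ on all of $\mathbb R^n$.

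Since $\Gamma(W,g)\in\mathcal G$, we get

$$
\Gamma(W,g)=\Gamma(W,g)\circ\sigma=\Gamma(W\circ\sigma,g).
$$

The gradients $\nabla g$ span $\mathbb R^n$ on $O$, so $W\circ\sigma-W$ is constant. Lemma 1(i) gives $V\circ\sigma=V$. Thus $x'\in\Sigma x$.

*Step 2: $\pi$ intertwines the generators.* By the Lindelöf property, there is a sequence $(\mathbf g,\tilde{\mathbf g})$ of pairs in $\mathcal B$ such that $\mathbf g$ separates the same pairs of points as $\mathcal G$.

Let $a\in C_c^\infty(\mathbb R^n)$ be $\Sigma$-invariant. By Step 1, $a=\Theta(\mathbf g)$ on $O$ for a bounded function $\Theta$, which we set to zero outside $\mathbf g(O)$. This function is Borel, because the sets $\mathbf g(O\cap\{a\le c\})$ are $\sigma$-compact. Proposition 2(iv) and (9) give

$$
U(a\psi)=\Theta(\tilde{\mathbf g})\,\tilde\psi=(a\circ\pi)\,\tilde\psi\qquad\text{near }y_0 .
$$

The same holds with $a$ replaced by $La$, which is also $\Sigma$-invariant. We have $H(a\psi)=-\psi La$, and $\tilde HU(a\psi)=UH(a\psi)$ as distributions. Hence $\tilde L(a\circ\pi)=(La)\circ\pi$ near $y_0$.

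The stabilizer of $x_0$ is trivial. By summing a function of small support over $\Sigma$, we can therefore arrange that $a(x)=x_i$ near $x_0$. This yields

$$
\Delta\pi_i=\nabla\tilde V\cdot\nabla\pi_i-V_i'(\pi_i)\qquad\text{near }y_0. \tag{10}
$$

*Step 3: $\pi$ is affine.* By (9), $|\nabla\pi_i|=1$. Fix $y$ near $y_0$, put $\xi=\nabla\pi_i(y)$, and let $\kappa_1,\dots,\kappa_{\tilde n}$ be the eigenvalues of $\nabla^2\pi_i(y)$. By (5) and (10), for small $t$,

$$
\sum_l\frac{\kappa_l}{1+t\kappa_l}=\nabla\tilde V(y+t\xi)\cdot\xi-V_i'(\pi_i(y)+t).
$$

The right side is entire. A nonzero $\kappa_l$ would give the left side a pole at $-1/\kappa_l$, with residue equal to the multiplicity of $\kappa_l$. So all $\kappa_l$ vanish, and $\pi(y)=Ry+b$ near $y_0$, with $RR^{\mathsf T}=I$.

*Step 4: conclusion.* Near $y_0$, equations (9) and (10) now give $\tilde K\varphi=(K\varphi)\circ\pi$ and $R\nabla\tilde V=\nabla V\circ\pi$. Both identities extend to $\mathbb R^{\tilde n}$ by analyticity. Since $\mathcal F$ determines probability measures, (2) follows.

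By (2), the function $\tilde V-V\circ\pi$ is constant along the row space of $R$. So $\pi$ pushes $e^{-\tilde V}$ forward to $e^{-V}$. Moreover, $\pi(\tilde S)$ solves the equation of $S$, driven by the Brownian motion $R\tilde B$. This gives the equality of the joint laws.

Finally, let $\tilde V$ be separable. Differentiating the last identity of (2) gives

$$
R_{ij}\big(\tilde V_j''(y_j)-V_i''(\pi_i(y))\big)=0 .
$$

If $R_{ij}$ and $R_{il}$ are both nonzero with $j\ne l$, then $\tilde V_j''(y_j)=\tilde V_l''(y_l)$ for all $y$. Both sides are then the same constant, so $j$ and $l$ are Gaussian twins. ∎

**Proof of Corollary 1.** (i) The potential of an ignored source can be changed freely, so such a model is not identifiable. Conversely, suppose that no source is ignored and that $\tilde n\le n$. Theorem 1 gives $\tilde n=n$ and an orthogonal $R$. By (2) and normalization, $\tilde V=V\circ\pi$. Lemma 1(iii) shows that $(\tilde V,\tilde K)$ is a relabelling.

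(ii) Let $\sigma_\theta$ rotate the plane of the twins about their mean. It preserves $V$, so all the models $(V,K(\sigma_\theta\,\cdot,\cdot))$ have the same law of observations. If all of them were relabellings of $(V,K)$, Lemma 1(iii) would leave only finitely many distinct sensors among them. The stabilizer of $K$ would then have finite index in the circle group. That group is divisible, so the stabilizer would be the whole group.

For the last assertion of the corollary, note that the sensor $x_1+\dots+x_n$, or its one-bit logistic version, ignores no source and is not rotation invariant. ∎

## Appendix B. Extended Related Work

**Non-invertible observations.** Linear ICA with more sources than sensors is treated in [5]. A linear model with binary observations and nonstationary sources is studied in [12]. For hidden Markov models with finitely many states, equivalence is described in [16] and generic identifiability in [1]. Sussmann [23] proves uniqueness of minimal realizations for nonlinear control systems, where the inputs are known. In (1) the driving noise is hidden and only a law is available. Analytic mixing is also the setting of [17].

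**Origin of the tools.** The operator in Proposition 1 comes from the Gelfand–Naimark–Segal construction, and is the analogue of the linear map between equivalent finite-state models in [16]. The fact that reversibility lets one pass from a fixed lag to continuous time appears in [10]. Intertwining operators whose kernels solve a wave equation are classical in inverse spectral theory [6]. Commutators of a generator with a sensor form the estimation algebra of nonlinear filtering [3].

The use of local covariances to recover the latent metric follows [21]. Function algebras closed under $\Gamma$, and their relation to Riemannian foliations, are studied in [18]; normal coordinates and focal points are standard in that field. The Hessian argument in Lemma 1(iii) is the usual one from linear ICA [13]. The new steps are Theorems 2 and 3 and their combination in Theorem 1.
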